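# The Optimal Energy–Performance Trade-off for Online Scheduling in UAV Swarm Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A swarm of unmanned aerial vehicles (UAVs) that trains several federated learning (FL) tasks must spend its energy without knowing future channels or task priorities. Yang et al. bounded the resulting trade-off between energy overrun and utility loss by $O(\sqrt V,1/V)$. In this paper, we determine the optimal trade-off for arbitrary inputs, including its constant. Let $N$ be the number of UAVs, $\kappa$ the ratio of peak to budgeted energy per round, and $R$ a known upper bound on the offline utility. We give a deterministic scheduler that loses at most $R/V$ against the offline optimum, while each UAV spends at most $1+o(1)$ times
$$C=\kappa-(\kappa-1)(NV)^{-1/(\kappa-1)}\le 1+\ln(NV)$$
times its budget, as the budget grows. The per-round optimization problem keeps its original form. The main new ingredient is a virtual queue whose service rate is computed from the largest past energy prices. For integer $\kappa$, we prove that no scheduler, even a randomized one, achieves a factor below $C$ when $V\ge2^{\kappa-1}$, or below $C-1+1/N$ for any $V\ge1$. We also show that a queue with a constant service rate cannot attain this curve, whichever Lyapunov function is used.

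## I. Introduction

In UAV-assisted FL, each UAV trains on the data it senses and sends model updates to a ground emergency vehicle (EV). When several tasks share a swarm, every round requires an assignment of UAVs to tasks and a choice of bandwidths, powers and computing frequencies. The batteries couple these decisions over time. Energy spent now may be needed later for a more important task, or simply to meet a deadline over a poor link.

The usual tool for this problem is Lyapunov optimization [2]. Xu and Wang [3] applied it to client selection in wireless FL and obtained an $[O(1/V),O(\sqrt V)]$ trade-off. Yang et al. [1, Theorem 3] gave a trade-off of the same order for UAV multi-task FL. Their benchmark is the full offline optimum, their inputs follow no statistical model, and their UAVs may not sit out a round. This is the theorem that we improve.

Work on adversarial online allocation mostly weakens the benchmark, in one of two ways. The first is to seek a fraction of the optimum. Balseiro et al. [4] obtained the asymptotically optimal fraction $1/\kappa$ under hard budgets when an idle action exists, and Chiefari et al. [5] treated general constraints under strict feasibility. The second is to restrict the comparator. For instance, Braverman et al. [6] obtained optimal regret against experts that stay close to a given spending schedule. Neither approach determines the energy needed to approach the unrestricted optimum.

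Two other lines of work are closer to ours. Exponential prices give logarithmic guarantees in routing, packing and vector load balancing [7]–[9], and Kesselheim et al. [10] derived logarithmic load-balancing bounds from the running maximum of a dual variable. A logarithmic order of growth is therefore to be expected here, and it is not our main claim. Exact ratios are known for selling one inventory over a known horizon. El-Yaniv et al. [11] found a ratio of the form $T(1-x^{1/T})$, and Wang et al. [12] gave a ratio of the same form under rate limits. These exact results concern one divisible resource and linear revenue.

In contrast, we find the exact trade-off for many batteries, nonconvex decisions, bounded energy per round and compulsory participation. Our contributions are as follows.

- We propose a virtual queue with a record-based service rate. It attains utility gap $R/V$ and energy factor $(1+o(1))C$ for every UAV on every input (Theorem 1).
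- We prove a matching lower bound for all online schedulers (Theorem 2).
- We show that the $\sqrt V$ growth is inherent in the queue of [1], and that exponential prices are also suboptimal. Every constant-rate queue can be forced to use a factor approaching $e/(e-1)$ more energy than necessary (Theorem 3).
- When idling is allowed, the algorithm can respect hard budgets, with a finite-horizon competitive ratio below the ratio $\kappa$ of [4] (Corollary 1).

Several ingredients are borrowed. Multiplicative price updates come from [7], [8]. Dual prices computed from a fixed number of best past items appear in Feldman et al. [13]. The use of the arithmetic–geometric mean inequality and of geometrically increasing offers follows [11]. The nested sets in our lower bound follow Azar et al. [14].

## II. System Model

### A. Federated Learning System

We use the model of [1]. There are $N$ UAVs, $M$ tasks with one EV each, and $T$ rounds. UAV $n$ holds $D_n$ samples, and $D=\sum_nD_n$. In round $t$, task $m$ has weight $\alpha_m^t\ge0$, where $\sum_m\alpha_m^t=1$. The indicator $\beta_{m,n}$ equals one if UAV $n$ serves task $m$. Every UAV serves exactly one task, and task $m$ needs at least $\delta_m$ UAVs. The utility of the round is
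$$U^t=\sum_m\alpha_m^t\sum_n\beta_{m,n}D_n .$$

### B. Computation and Communication Model

A decision $x$ consists of the association, bandwidth shares, transmit powers and computing frequencies. The current channels determine the set $\mathcal X_t$ of decisions that satisfy the per-round constraints [1, (20b)–(20h)]. They also determine the computation plus transmission energy $E_{n,t}(x)$ of each UAV. The scheduler observes $\mathcal X_t$, $U^t$ and $E_{n,t}$ before choosing $x_t$. UAV $n$ has total budget $E_{n,\max}$.

Our upper bound does not use the formulas for these quantities. They may vary arbitrarily and may depend on past decisions.

## III. Problem Analysis and Problem Formulation

### A. Problem Formulation

We measure utility above a baseline $b_t$ observed in round $t$, so that $u_t(x)=U^t(x)-b_t\ge0$ on $\mathcal X_t$. One may always take $b_t=0$. The utility gap between two schedules does not depend on the baseline. On the realized input, the offline problem is
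$$\mathcal P_1:\quad \mathrm{OPT}=\max_{x_t\in\mathcal X_t}\ \sum_{t=1}^Tu_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^TE_{n,t}(x_t)\le E_{n,\max}\quad\forall n .$$

***Assumption 1.*** There are known $\Xi_n$ with $0\le E_{n,t}(x)\le\Xi_n$, and $K_n=E_{n,\max}/\Xi_n$ is an integer with $1\le K_n<T$.

Integrality can be arranged by enlarging $\Xi_n$. We write $e_{n,t}=E_{n,t}/\Xi_n\in[0,1]$ and $\kappa_n=T/K_n>1$.

***Assumption 2.*** $\mathcal P_1$ has an optimal solution $(x_t^*)$, and $\mathrm{OPT}\le R$ for a known $R>0$.

With $b_t=0$, the value $R=TD$ is always valid.

***Assumption 3.*** For any prices $w_{n,t}>0$ and $\chi_t\in\{0,1\}$, the scheduler can find an exact solution of
$$\mathcal P_2:\quad\min_{x\in\mathcal X_t}\ \sum_nw_{n,t}\,e_{n,t}(x)-\chi_t\,u_t(x).$$

This is problem (27) of [1] with different coefficients, and the proof of [1, Theorem 3] also assumes exact minimization. We call an input *admissible* if it satisfies Assumptions 1–3.

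### B. Problem Analysis

Let $V_0$ be the penalty weight of [1] and $B$ its drift constant. With $b_t=0$, Theorem 3 of [1] bounds the utility gap by $T^2B/V_0$. It bounds the swarm's energy overrun per round by $\sqrt{2B/T+2V_0\mathrm{OPT}/T^2}$. Putting $V=V_0R/(T^2B)$, these bounds become
$$\text{gap}\le R/V,\qquad \text{overrun per round}\le\sqrt{2B/T+2BV}.\tag{1}$$

We ask for the best possible replacement of (1). For $V\ge1$, let $c^*(V)$ be the infimum of all $c$ for which some online scheduler satisfies
$$\mathrm{OPT}-\mathbb E\sum_tu_t(x_t)\le\frac RV,\qquad \mathbb E\sum_tE_{n,t}(x_t)\le c\,E_{n,\max}\quad\forall n\tag{2}$$
on every admissible input fixed in advance. The expectations are over the scheduler's own randomness.

## IV. Proposed Algorithm

The algorithm has a parameter $\omega\in(0,1]$, which equals $1$ except in the extension to hard budgets. For each UAV, define
$$\lambda_n=\frac{\ln(NV)}{\kappa_n-1},\qquad r_n=e^{-\lambda_n},\qquad C_n=\kappa_n(1-r_n)+r_n,$$
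$$\eta_n=\sqrt{\frac{1+\lambda_n}{\omega K_n}},\qquad \varepsilon_n=\frac{\omega R}{NV(\omega K_n+1/\eta_n)},\qquad W_n=\varepsilon_nr_n^{-\kappa_n}=\frac{\omega R}{(\omega K_n+1/\eta_n)\,r_n}.\tag{3}$$
We require $\eta_n\le1/2$. Since $C_n=1+(\kappa_n-1)(1-e^{-\lambda_n})$, we have
$$1\le C_n\le1+\ln(NV),\qquad C_n<\kappa_n .$$
We drop the index $n$ when discussing one UAV, or when all $\kappa_n$ are equal.

### A. Record-Based Service Rate

The queue of [1] is served at the constant normalized rate $1/\kappa$. However, the offline schedule can afford only $K$ rounds at peak energy, so its priced energy is at most the sum of the $K$ highest prices. We grant service only when this sum increases.

Each UAV keeps a *register* of $K$ numbers, all initially equal to $\varepsilon$. Let $w_t$ be the price in round $t$, and let $\theta_t$ be the smallest register entry. The service rate is
$$s_t=\max\{1-\theta_t/w_t,\ 0\}.\tag{4}$$
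That entry is then replaced by $\max\{\theta_t,w_t\}$.

**Lemma 1.** *Let $w_1,\dots,w_T\in(0,W]$, and let $e_t^*\in[0,1]$ satisfy $\sum_te^*_t\le K$. Then*
$$\text{(a)}\quad\sum_tw_te_t^*\le K\varepsilon+\sum_tw_ts_t,\qquad\qquad\text{(b)}\quad\sum_ts_t\le T(1-r).$$

*Proof:* See Appendix A.

### B. Price Update

Let $\hat e_t\in[0,1]$ be the energy recorded in round $t$. Starting from $w_1=\varepsilon$, set
$$\tilde w_t=w_t\bigl(1+\eta(\hat e_t-\omega s_t)\bigr),\qquad w_{t+1}=\min\{\tilde w_t,W\}.\tag{5}$$
Thus $w_t\in(0,W]$, and $\ln w_t$ acts as a virtual queue with a finite buffer. Its overflow is $o_t=(\tilde w_t-w_{t+1})/(\eta W)\ge0$. We write $O=\sum_to_t$.

**Lemma 2.** *For every sequence $(\hat e_t)$ in $[0,1]$ and every $(e_t^*)$ as in Lemma 1, the following hold.*

*(a)* $\displaystyle\sum_tw_t(\hat e_t-\omega e_t^*)\ge WO-\frac{\omega R}{NV}$.

*(b) If $WO\le\omega R$, then $1+\sum_t\hat e_t\le(1+4\eta)\,\omega KC$.*

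*Proof:* See Appendix B.

### C. Scheduling Algorithm

Once the accumulated utility exceeds $\Gamma=\omega R(1-1/V)$, the utility guarantee is secured. From then on, the scheduler minimizes priced energy only.

> **Algorithm 1: Scheduling with Record-Based Service**
>
> Set $S_0=0$ and $w_{n,1}=\varepsilon_n$, and initialize the registers. For $t=1,\dots,T$:
>
> 1. Set $\chi_t=1$ if $S_{t-1}\le\Gamma$, and $\chi_t=0$ otherwise.
> 2. Execute a solution $x_t$ of $\mathcal P_2$, and set $S_t=S_{t-1}+u_t(x_t)$.
> 3. If $S_{t-1}\le\Gamma<S_t$, record $\hat e_{n,t}=0$ for all $n$. Otherwise, record $\hat e_{n,t}=e_{n,t}(x_t)$.
> 4. For each UAV, compute (4), update its register, and apply (5).

### D. Performance and Complexity Analysis

**Theorem 1.** *Let $V\ge1$, $\omega=1$ and $K_n\ge4(1+\lambda_n)$ for all $n$. On every admissible input, Algorithm 1 has the following properties.*

*(a) Its utility satisfies*
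$$\mathrm{OPT}-\sum_tu_t(x_t)\le R/V .$$

*(b) The energy of every UAV satisfies*
$$\sum_tE_{n,t}(x_t)\le(1+4\eta_n)\Bigl[\kappa_n-(\kappa_n-1)(NV)^{-1/(\kappa_n-1)}\Bigr]E_{n,\max}.$$

*(c) Suppose that each $\mathcal X_t$ also contains an idle decision, which uses no energy. Then any $\omega\in(0,1]$ with all $\eta_n\le1/2$ may be used instead. The utility is at least $\omega(\mathrm{OPT}-R/V)$, and UAV $n$ spends at most $\omega(1+4\eta_n)C_nE_{n,\max}$.*

*Proof:* See Appendix C.

**Remark 1:** At the same utility gap as in (1), the energy overrun falls from $O(\sqrt V)$ to $O(\log V)$, and the bound holds for each UAV separately. For fixed $N$, $V$ and $\kappa_n$, we have $\eta_n=O(T^{-1/2})$.

The next theorem shows that the constant cannot be improved.

**Theorem 2.** *Let all $\kappa_n$ equal an integer $\kappa\ge2$, and let $V\ge1$.*

*(a) If $NV\ge\lceil N^{1/(\kappa-1)}\rceil^{\kappa-1}$, then $c^*(V)\ge C$.*

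*(b) In all cases, $c^*(V)\ge C-1+1/N$.*

*Proof:* See Appendix D.

**Remark 2:** The condition in (a) holds for every $N$ when $V\ge2^{\kappa-1}$. It holds for every $V\ge1$ when $N$ is a perfect $(\kappa-1)$-th power, which includes $N=1$ and $\kappa=2$. Under this condition, Theorems 1 and 2 give
$$\lim_{K\to\infty}c^*(V)=\kappa-(\kappa-1)(NV)^{-1/(\kappa-1)}.\tag{6}$$
For noninteger $\kappa>2$, adding rounds with no utility and no energy cost gives Theorem 2 with $\lfloor\kappa\rfloor$ in place of $\kappa$.

We next show that changing the Lyapunov function alone does not suffice. Let $N=1$. A *constant-rate rule* fixes $s\in[0,1/\kappa]$ and a nondecreasing function $\varphi\ge0$, both of which may depend on $T,K,R,V$. It keeps the queue
$$Q_1=0,\qquad Q_{t+1}=\max\{Q_t+e_t(x_t)-s,\ 0\},$$
and minimizes $\varphi(Q_t)e_t(x)-u_t(x)$ in each round. Linear $\varphi$ gives the rule of [1], and exponential $\varphi$ gives an exponential Lyapunov function. The choice $s=0$ gives the consumption-based prices used in online packing.

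**Theorem 3.** *Let $a=1-1/\kappa-1/K>0$. Suppose that a constant-rate rule has gap at most $R/V$ on every admissible input.*

*(a) On some admissible input, it spends at least $\min\{\kappa,\ 1+a\ln(aV)\}\,E_{\max}$.*

*(b) If $\varphi(Q)=Q/V_0$, $a\ge3/4$ and $V\ge2$, then on some admissible input it spends at least $\min\{\kappa,\ \sqrt{V/8}-1/K\}\,E_{\max}$.*

*Proof:* See Appendix E.

**Remark 3:** Take $V=e^\kappa$ and let $K\to\infty$. Since $a\ln a\ge a-1$, every constant-rate rule needs an energy factor of at least $\kappa-1/\kappa$. The optimum (6) is $(1-1/e)\kappa+O(1)$.

**Corollary 1.** *Suppose that idle decisions exist, all $\kappa_n$ are equal, and $\zeta=\sqrt{(1+\lambda)C/K}\le1/5$. With $\omega=(1-4\zeta)/C$, Algorithm 1 violates no budget and earns at least $(1-4\zeta)(\mathrm{OPT}-R/V)/C$.*

*Proof:* Here $\eta=\zeta/\sqrt{1-4\zeta}<1/2$, and $\omega(1+4\eta)C=1-4\zeta+4\zeta\sqrt{1-4\zeta}\le1$. Apply Theorem 1(c). ∎

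**Remark 4:** In this setting, [4] gives competitive ratio $\kappa$ with additive loss $O(\sqrt T)$. Fix $N$ and $\kappa>2$, and take $R=O(T)$ and $V=\sqrt T$. Corollary 1 then has an additive loss of the same order and ratio $\kappa-\Theta(T^{-1/(2\kappa-2)})$. This tends to $\kappa$, consistently with the asymptotic optimality of [4].

Each round of Algorithm 1 solves $\mathcal P_2$ once, as in [1]. If the registers are stored as heaps, the extra work is $O(\sum_n\log K_n)$ per round and the extra memory is $O(\sum_nK_n)$.

## V. Numerical Results

The table evaluates the proved formulas for $N=1$ and $K\to\infty$. Each entry is a worst-case energy divided by the budget, at utility gap $R/V$. No training simulation is involved.

| $\kappa$ | $V$ | Queue of [1], at least | Any constant-rate rule, at least | Algorithm 1 (optimal) |
|---|---|---|---|---|
| 5 | $200$ | 5 | 5 | 3.94 |
| 10 | $10^3$ | 10 | 7.12 | 5.82 |
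| 10 | $10^5$ | 10 | 10 | 7.50 |
| 20 | $10^4$ | 20 | 9.70 | 8.30 |

An entry equal to $\kappa$ corresponds to peak energy use throughout the mission. For finite $K$, the guarantee in the last column carries the factor $1+4\eta$, which is significant for short missions.

## VI. Conclusion

We replaced the $O(\sqrt V,1/V)$ trade-off of [1] by the optimal curve (6), and showed that constant-rate queues cannot attain it. For integer $\kappa$, the optimal energy factor is determined asymptotically for all $V\ge2^{\kappa-1}$, and to within an additive term below one for all other $V$. Its exact value in the remaining cases is left open.

The lower bounds are worst-case statements over admissible inputs, so a specific channel model may permit better results. As in [1], performance means the weighted data utility under the realized task weights, rather than model accuracy.

## VII. Appendix

### A. Proof of Lemma 1

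After round $T$, the register holds the $K$ largest numbers among $w_1,\dots,w_T$ and $K$ copies of $\varepsilon$. Its sum is therefore at least the sum of the $K$ largest prices. That sum is at least $\sum_tw_te_t^*$, because $0\le e_t^*\le1$ and $\sum_te^*_t\le K$. The register sum starts at $K\varepsilon$ and increases in round $t$ by $\max\{w_t-\theta_t,0\}=w_ts_t$. This proves (a).

In round $t$, the product of the register entries is multiplied by $\max\{\theta_t,w_t\}/\theta_t=1/(1-s_t)$. The product starts at $\varepsilon^K$ and never exceeds $W^K$. Hence
$$\prod_t(1-s_t)\ge(\varepsilon/W)^K=r^{\kappa K}=r^T.$$
By the arithmetic–geometric mean inequality, $\frac1T\sum_t(1-s_t)\ge r$. This proves (b). ∎

### B. Proof of Lemma 2

By (5),
$$w_t(\hat e_t-\omega s_t)=\frac{w_{t+1}-w_t}{\eta}+Wo_t.$$
Summing over $t$ and using $w_{T+1}>0$ and Lemma 1(a), we get
$$\sum_tw_t\hat e_t\ \ge\ \omega\sum_tw_ts_t-\frac\varepsilon\eta+WO\ \ge\ \omega\sum_tw_te_t^*-\varepsilon\Bigl(\omega K+\frac1\eta\Bigr)+WO .$$
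By (3), this is (a).

For (b), put $L=-\ln(1-\eta)\ge\eta$. We have $1+\eta(\hat e_t-\omega s_t)\ge(1+\eta\hat e_t)(1-\eta\omega s_t)$. Concavity of the logarithm then gives
$$\ln(\tilde w_t/w_t)\ge\hat e_t\ln(1+\eta)-L\omega s_t .$$
Moreover, $\tilde w_t/w_{t+1}=1+\eta o_t$, because $w_{t+1}=W$ whenever $o_t>0$. Therefore
$$\sum_t\ln(\tilde w_t/w_t)\le\ln(W/\varepsilon)+\eta O=\kappa\lambda+\eta O .$$

The hypothesis and (3) give $\eta O\le(\eta\omega K+1)r$. Combining these bounds with Lemma 1(b),
$$\ln(1+\eta)\sum_t\hat e_t\le L\omega K\kappa(1-r)+\eta\omega Kr+\kappa\lambda+r\le L\omega KC+\kappa\lambda+r .$$
Since $(1+\lambda)e^{-\lambda}\le1$, we have $\lambda\le(1+\lambda)(1-r)$. Hence both $\kappa\lambda+r$ and $1$ are at most $(1+\lambda)C=\eta^2\omega KC$.

Bernoulli's inequality gives $L\le\ln(1+\eta)/(1-\eta)$. Also, $\ln(1+\eta)\ge\eta/(1+\eta)$. It follows that
$$1+\sum_t\hat e_t\le\omega KC\Bigl(\eta^2+\frac1{1-\eta}+\eta(1+\eta)\Bigr)\le(1+4\eta)\,\omega KC,$$
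where the last step uses $\eta\le1/2$. ∎

### C. Proof of Theorem 1

We prove the three parts together. Write $u_t=u_t(x_t)$, $u_t^*=u_t(x_t^*)$ and $e^*_{n,t}=e_{n,t}(x_t^*)$. Let $\tau$ be the first round with $S_\tau>\Gamma$, and let $\tau=T+1$ if there is none. Define
$$\Delta_t=\sum_nw_{n,t}(\hat e_{n,t}-\omega e^*_{n,t}).$$

Optimality of $x_t$ in $\mathcal P_2$ gives
$$\sum_nw_{n,t}e_{n,t}(x_t)-\chi_tu_t\le\omega\Bigl(\sum_nw_{n,t}e^*_{n,t}-\chi_tu^*_t\Bigr).\tag{7}$$
For $\omega=1$, this is the comparison with $x_t^*$. For $\omega<1$, the idle decision shows that the left side is also at most zero, and (7) is a convex combination of the two comparisons.

By (7), $\Delta_t\le u_t-\omega u_t^*$ for $t<\tau$, and $\Delta_t\le0$ for $t>\tau$. If $\tau\le T$, then also $\Delta_\tau\le0$, because $\hat e_{n,\tau}=0$. Summing Lemma 2(a) over the UAVs yields
$$\sum_nW_nO_n-\frac{\omega R}V\le\sum_t\Delta_t\le\sum_{t<\tau}(u_t-\omega u_t^*).\tag{8}$$

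*Utility.* If $\tau=T+1$, then (8) and $O_n\ge0$ give $S_T\ge\omega(\mathrm{OPT}-R/V)$. Otherwise, $S_T>\Gamma\ge\omega(\mathrm{OPT}-R/V)$, because $\mathrm{OPT}\le R$.

*Energy.* The right side of (8) is at most $S_{\tau-1}\le\Gamma$. Hence $W_nO_n\le\omega R$ for every $n$. The true and recorded energies differ only in round $\tau$, so Lemma 2(b) gives
$$\sum_te_{n,t}(x_t)\le1+\sum_t\hat e_{n,t}\le(1+4\eta_n)\,\omega K_nC_n .$$
Multiplying by $\Xi_n$ finishes the proof. ∎

### D. Proof of Theorem 2

Put $k=\kappa-1$. Then $r=(NV)^{-1/k}$, $R/V=RNr^k$ and $C=1+k(1-r)$. Both parts follow from one construction.

**Lemma 3.** *Let $N=n_0\ge n_1\ge\dots\ge n_k=1$ be integers, and let $g_j=n_{j-1}-n_j$. Suppose that $g_j\le g_1$ for all $j$. Let $\ell\in\{1,\dots,k\}$ be such that $n_j\ge rn_{j-1}$ for all $j\ge\ell$. Define*
$$\rho_j=\frac{n_j}{n_{j-1}}\quad(j<\ell),\qquad\rho_\ell=\frac{Nr^\ell}{n_{\ell-1}},\qquad\rho_j=r\quad(j>\ell).$$
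*Then $c^*(V)\ge1+\sum_{j=1}^k(1-\rho_j)$.*

*Proof:* Fix a scheduler satisfying (2). Set $v_j=0$ for $j<\ell$ and $v_j=Rr^{k-j}$ for $j\ge\ell$. The sequences $v_j$ and $n_jv_j$ are nondecreasing, and $n_kv_k=R$.

*Step 1: the phases.* Take two tasks with $\delta_1=g_1$ and $\delta_2=0$, and let all $D_n$ equal some $d\ge R/K$. Each link is *free* (normalized energy $0$), *costly* (normalized energy $1$) or *blocked* (unusable).

Divide the horizon into $k+1$ phases of $K$ rounds. Phase $j\le k$ has an active set $\mathcal A_{j-1}$ of $n_{j-1}$ UAVs, where $\mathcal A_0$ is the whole swarm. In this phase:

- Every link to EV 2 is free, and the active UAVs have costly links to EV 1.
- Exactly $g_1-g_j$ inactive UAVs have free links to EV 1, and the other inactive UAVs have blocked links to EV 1. This is possible because at least $g_1$ UAVs are inactive when $j\ge2$.
- The weights satisfy $\alpha_1^t-\alpha_2^t=v_j/(Kd)$. The baseline $b_t$ is the utility of assigning exactly $\delta_1$ UAVs to task 1.

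Thus, if $z$ active UAVs serve task 1 in a round of phase $j$, then
$$z\ge g_j,\qquad 0\le u_t\le v_j(z-g_j)/K.\tag{9}$$
Any set of $z\ge g_j$ active UAVs can attain the upper bound.

Let $\mathcal A_j$ consist of the $n_j$ members of $\mathcal A_{j-1}$ with the largest expected cumulative normalized energy after phase $j$. These sets depend on the scheduler but not on its random choices, so the inputs below are fixed in advance.

*Step 2: the inputs.* For $\ell\le j\le k$, input $I_j$ consists of phases $1,\dots,j$, followed by rounds with free links and $u_t=0$. We claim that $\mathrm{OPT}(I_j)=n_jv_j$.

This value is attained by using the costly links of $\mathcal A_{i-1}\setminus\mathcal A_i$ throughout each phase $i<j$, and those of all of $\mathcal A_{j-1}$ throughout phase $j$. Conversely, each UAV can pay in at most $K$ rounds. Each payment contributes at most $v_i/K$ to (9), where $i\le j$ is that UAV's last active phase. Hence
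$$\mathrm{OPT}(I_j)\le\sum_{i<j}g_iv_i+n_{j-1}v_j-\sum_{i\le j}g_iv_i=n_jv_j\le R .$$

Input $I_{k+1}$ equals $I_k$, except that both links of the single UAV in $\mathcal A_k$ are costly in the last phase. This input is feasible: use $\mathcal A_{i-1}\setminus\mathcal A_i$ in each phase $i\le k$, which leaves that UAV's budget intact. Its optimum is at most $\mathrm{OPT}(I_k)$. All these inputs are therefore admissible.

*Step 3: the energy.* On $I_{k+1}$, let $y_j$ be the expected utility in phase $j$. Let $z_j$ be the expected number of paying UAVs, averaged over the rounds of that phase.

Phase $j$ raises the mean expected energy of $\mathcal A_{j-1}$ by $Kz_j/n_{j-1}$, and passing to $\mathcal A_j$ does not lower the mean. The last phase adds $K$. Put $\mu_j=1/(n_{j-1}v_j)$ for $\ell\le j\le k$. Using (9), we obtain
$$c\ge1+\sum_{j=1}^k\frac{z_j}{n_{j-1}}\ge1+\sum_{j=1}^k\Bigl(1-\frac{n_j}{n_{j-1}}\Bigr)+\sum_{j=\ell}^k\mu_jy_j.\tag{10}$$

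The inputs $I_j$ and $I_{k+1}$ agree through phase $j$. The utility guarantee on $I_j$ therefore gives
$$\sum_{i=\ell}^jy_i\ge n_jv_j-R/V.$$
For $\ell\le j<k$, we have $\mu_{j+1}/\mu_j=rn_{j-1}/n_j\le1$. Setting $\mu_{k+1}=0$ and summing by parts,
$$\sum_{j=\ell}^k\mu_jy_j\ge\sum_{j=\ell}^k(\mu_j-\mu_{j+1})\Bigl(n_jv_j-\frac RV\Bigr)=\sum_{j=\ell}^k\frac{n_j}{n_{j-1}}-(k-\ell)r-\rho_\ell .$$
The equality uses $\mu_{j+1}n_jv_j=r$ for $j<k$, and $\mu_\ell R/V=\rho_\ell$. Substituting into (10) proves the lemma. ∎

*Proof of part (a).* Let $q=\lceil N^{1/k}\rceil$, so that $r\le1/q$. Take $\ell=1$ and $n_j=\lceil rn_{j-1}\rceil$. By induction, $1\le n_j\le q^{k-j}$, so $n_k=1$. The numbers $g_j=\lfloor(1-r)n_{j-1}\rfloor$ are nonincreasing. Every $\rho_j$ equals $r$, and Lemma 3 gives $c^*(V)\ge C$.

*Proof of part (b).* The case $NV=1$ is covered by (a), so assume $\lambda>0$. Take $n_j=\max\{1,\lfloor rn_{j-1}\rfloor\}$. By induction, $n_j\le\max\{1,Nr^j\}$. The numbers $g_j=\min\{n_{j-1}-1,\lceil(1-r)n_{j-1}\rceil\}$ are nonincreasing.

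Let $\ell\ge1$ be the first index with $Nr^\ell\le1$. Since $Nr^k=1/V$, we have $\ell\le k$. Then $n_j=1$ for $j\ge\ell$, and $n_{\ell-1}\le Nr^{\ell-1}\le1/r$. Hence Lemma 3 applies, with $r\le\rho_\ell\le1$ and $\prod_j\rho_j=r^k$.

Put $\xi_j=-\ln\rho_j\ge0$. Since $\sum_j\xi_j=k\lambda$,
$$C-1-\sum_j(1-\rho_j)=\sum_jh_j,\qquad h_j=\frac{\xi_j}{\lambda}(1-r)-(1-\rho_j).$$
If $\xi_j\le\lambda$, concavity of $1-e^{-\xi}$ gives $h_j\le0$.

If $\xi_j>\lambda$, then $j<\ell$. In this case $rn_{j-1}<n_j+1$ gives $\xi_j-\lambda\le1/n_j$. Using $1-r\le\lambda$ and $r-\rho_j=\rho_j(e^{\xi_j-\lambda}-1)\ge\rho_j(\xi_j-\lambda)$, we get
$$h_j=(\xi_j-\lambda)\frac{1-r}\lambda-(r-\rho_j)\le(\xi_j-\lambda)(1-\rho_j)\le\frac1{n_j}-\frac1{n_{j-1}} .$$
The last expression is nonnegative for every $j$, so it bounds $h_j$ in both cases. It telescopes to give $\sum_jh_j\le1-1/N$. ∎

### E. Proof of Theorem 3

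An *offer of value $v$* is a round with the two decisions $(u,e)=(v,1)$ and $(0,0)$. A *forced round* has only the decision $(0,1)$. Each input below is completed to length $T$ by rounds whose only decision is $(0,0)$.

*Part (a).* An input with $K$ forced rounds settles the case $aV\le1$, so assume $aV>1$. Put
$$\varphi_i=\varphi\bigl(i(1-s)\bigr),\qquad\Phi_i=\frac RV+\sum_{j=0}^{i-1}\varphi_j,\qquad J=\min\bigl\{T-K,\ \lceil aK\ln(aV)\rceil\bigr\}.$$
We show by induction that $\varphi_i\le\Phi_i/(aK)<R/K$ for $0\le i<J$. If this holds for all smaller indices, then
$$\Phi_i\le\frac RV\Bigl(1+\frac1{aK}\Bigr)^i\le\frac RVe^{i/(aK)}<aR .$$

The claim is now immediate if $\varphi_i=0$. Otherwise, present offers of values $\varphi_0+\nu,\dots,\varphi_{i-1}+\nu$, where $\nu>0$ is small enough that all of them are below $R/K$. The rule accepts them all, and its queue reaches $i(1-s)$. Then present $K$ offers of a value $v$ with $0<v<\min\{\varphi_i,R/K\}$. This input is admissible, and $\mathrm{OPT}\ge Kv$.

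An offer of value $v$ is accepted only when the queue is below $i(1-s)$, so the queue never exceeds $i(1-s)+1$. Since $Q_{t+1}\ge Q_t+e_t-s$, at most $1+Ks\le(1-a)K$ of these offers are accepted. The utility guarantee therefore gives $aKv\le\Phi_i+i\nu$. Taking limits in $v$ and $\nu$,
$$aK\min\{\varphi_i,R/K\}\le\Phi_i<aR .$$
This completes the induction.

Finally, present offers of values $\varphi_0+\nu,\dots,\varphi_{J-1}+\nu$, followed by $K$ forced rounds. This input is admissible, since the offline schedule declines every offer. The rule spends $J+K$ units of normalized energy, which proves (a).

*Part (b).* Present $K$ offers of value $v=2R/(KV)$. Here $\mathrm{OPT}=2R/V\le R$, so the rule must accept at least $K/2$ of them. Its queue never exceeds $V_0v+1$, so it accepts at most $V_0v+1+Ks\le V_0v+K/4$ of them. Hence $V_0\ge K^2V/(8R)$.

Now consider a second input, with an offer of value $t/V_0$ in each round $t\le J'=\min\{T,\lfloor K\sqrt{V/8}\rfloor\}$. The total value is at most $J'^2/V_0\le R$, so this input is admissible. Since $Q_t\le t-1$, the rule accepts all $J'$ offers. This proves (b). ∎
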